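# Exact Elastic Reformulations of Nonlinear Programs with Finite-Order Growth and Possibly No Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anitescu showed that a local solution with a Lagrange multiplier and quadratic growth remains a solution, with quadratic growth and bounded multipliers, after an elastic relaxation with a finite penalty parameter. We obtain such a reformulation without assuming a multiplier, for $C^p$ data with growth of any integer order $p\ge2$. The new program is explicit and independent of the solution. It has $C^1$ data and polynomial size for fixed $p$. For large penalty parameters it is exact, satisfies the Mangasarian-Fromovitz constraint qualification, and keeps the order of growth. Each of its local solutions with zero elastic variable gives a local solution of the original program. A reduced version gives up this last property and has first-order growth for every $p$. For real analytic data, both programs are exact at any given local solution, isolated or not, once $p$ and the penalty parameter are large enough.

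## 1. Introduction

When constraint qualifications fail, the multiplier set of a nonlinear program may be unbounded or empty. It is empty in simple problems with a cusp in the feasible set, and at solutions of complementarity-constrained problems that are not strongly stationary [20]. We ask whether such problems can still be transformed into regular ones. We consider

$$\min_x f(x)\quad\text{subject to } g(x)\le 0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $m\ge1$. Equality constraints are written as pairs of inequalities. The program has *growth of order $p$* at a feasible point $x^*$ if, for some $\sigma>0$ and all $x$ near $x^*$,

$$\max\{f(x)-f(x^*),g_1(x),\dots,g_m(x)\}\ge\sigma\|x-x^*\|^p. \tag{1.2}$$

Anitescu [1, Theorem 3.4] assumed $C^2$ data, growth of order two, and a Lagrange multiplier at $x^*$. He proved that for large $c$ the elastic program

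$$\min_{x,\zeta} f(x)+c\zeta\quad\text{subject to } g(x)\le\zeta,\quad \zeta\ge0 \tag{1.3}$$

has quadratic growth at $(x^*,0)$ and satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ) there. He also proved quadratic growth of the associated penalty function. Here and below, inequalities between a vector and a scalar are componentwise.

We remove the multiplier assumption and allow any order of growth. This requires a different program, because a multiplier of (1.3) at $(x^*,0)$ gives a multiplier of (1.1). In Section 2 we define maps $R_1,\dots,R_L$ whose components are explicit polynomials in $g$ and in the derivatives of $f,g$ of orders $1,\dots,p-1$. Let $\chi(t)=te^{-1/t^2}$, with $\chi(0)=0$. The *lifted program* is

$$
\begin{aligned}
\min_{x,y,s,\zeta}\quad & f(y)-\chi\big(f(y)-f(x)\big)+\sum_{\alpha=1}^L(1-s_\alpha)+c\zeta\\
\text{subject to}\quad & g(x)\le\zeta,\qquad f(x)-f(y)\le\zeta,\qquad \zeta\ge0,\\
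&\pm s_\alpha R_\alpha(y)\le\zeta,\qquad s_\alpha-1\le\zeta,\qquad \alpha=1,\dots,L.
\end{aligned}\tag{1.4}
$$

Setting $y=x$ gives the *reduced program*

$$
\begin{aligned}
\min_{x,s,\zeta}\quad & f(x)+\sum_{\alpha=1}^L(1-s_\alpha)+c\zeta\\
\text{subject to}\quad & g(x)\le\zeta,\qquad \zeta\ge0,\\
&\pm s_\alpha R_\alpha(x)\le\zeta,\qquad s_\alpha-1\le\zeta,\qquad \alpha=1,\dots,L.
\end{aligned}\tag{1.5}
$$

Both programs depend only on $f,g,p,c$. Writing them down requires no solution, optimal value, active set, or rank.

The objective rewards $s_\alpha=1$, which enforces $R_\alpha(y)=0$ up to $\zeta$. The maps that vanish at $x^*$ then keep $y$ within $O(\zeta)$ of $x^*$, so $f(y)$ is the optimal value up to $O(\zeta)$. Since $\chi$ is flat at zero, little is gained by making $x$ infeasible. Since $\chi$ is strictly increasing, $x$ must still minimize $f$.

Our main result is Theorem 3.3. For $p=2$ it gives (1.4) the three properties in Anitescu's theorem, assuming only $C^2$ data and quadratic growth. For $C^p$ data with growth of order $p$, it gives (1.5) growth of order one. For analytic data it gives exactness with no growth assumption, provided $p$ is large enough.

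### 1.1. Previous Work and Framework

MFCQ holds at a feasible point if some direction makes a negative inner product with every active constraint gradient. At a local solution of a $C^1$ program, it implies that the multiplier set is nonempty and bounded. We call an elastic program *exact* at $x^*$ if it has a local solution with $x=x^*$ and $\zeta=0$.

The algorithms used in [1] are analyzed in [2, 3], and the elastic approach is applied to complementarity constraints in [4]. Program (1.3) corresponds to the penalty function $f+cP$, where

$$P(x)=\max\{0,g_1(x),\dots,g_m(x)\}.$$

Exactness of this function is equivalent to calmness, which implies the existence of multipliers; see Burke [7].

Without multipliers, one can penalize the distance to the feasible set [7], but evaluating it requires a projection onto that set. For analytic data, Warga [21] and Luo, Pang, Ralph, and Wu [17] obtain exactness with fractional powers of the constraint violation. The elastic form of such a penalty has constraints $g(x)\le\zeta^r$ with $r>1$. It satisfies MFCQ at $(x^*,0)$ only if (1.1) satisfies it at $x^*$.

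Other work solves degenerate problems through auxiliary equations. Izmailov and Solodov [14] identify a rank and assume second-order sufficiency at a multiplier. Izmailov and Uskov [15] construct defining systems from the Fritz John conditions of equality-constrained problems. Gebken and Ulbrich [12] obtain superlinear convergence for nonsmooth functions with higher-order growth, using higher-order cutting-plane models.

Our construction uses several known ideas.

- Repeatedly adjoining rank conditions is the Jacobian extension of Boardman [6], known in numerical analysis as deflation [16]. Lemma 2.3 is a counterpart, for real inequalities and finite smoothness, of the bound on the number of deflation steps in [9]. Lemma 2.4 adapts the isosingular sets of Hauenstein and Wampler [13].
- The matrix polynomial in (2.1) comes from the Cayley-Hamilton formula for the pseudoinverse [10].
- The variables $s_\alpha$ are those used in complementarity formulations of the $\ell_0$ norm [11].
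- Flattening the objective at an estimate of the optimal value goes back to Morrison [18].
- Ramana's dual [19] is a precedent for encoding an entire regularization procedure in one explicit program.

To our knowledge, the reformulation (1.4) and Theorem 3.3 are new.

### 1.2. Assumptions

We work under either of the following assumptions.

- **(A)** For an integer $p\ge2$, the functions $f,g$ are $C^p$, the point $x^*$ is feasible, and (1.2) holds.
- **(B)** The functions $f,g$ are real analytic, and $x^*$ is a local solution of (1.1).

### 1.3. Notation

We write $f^*=f(x^*)$, $t_+=\max\{t,0\}$, and

$$F(x)=\max\{f(x)-f^*,P(x)\}.$$

The active set at $x^*$ is $\mathcal A$. Under (A) or (B), fix a small closed ball about $x^*$ in which $x^*$ is optimal, and let $S$ be the zero set of $F$ in this ball. Thus $f=f^*$ on $S$. Under (A), $S=\{x^*\}$.

The Jacobian of a map $R$ is $R'$. Unmarked norms are Euclidean or the induced operator norms. The letter $C$ denotes positive constants that may change from line to line. Growth for (1.4) and (1.5) is defined as in (1.2), using all their variables and constraints.

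## 2. The Equations of the Lifted Problem

We construct the maps $R_\alpha$ and show that those vanishing at $x^*$ give a Lipschitz bound on the distance to $S$.

Let $e_k$ be the $k$th elementary symmetric polynomial, with $e_0=1$ and with $e_k=0$ when it has fewer than $k$ arguments. For a symmetric matrix $G$, let $e_k(G)$ be its value at the eigenvalues of $G$. This is the sum of the principal $k\times k$ minors. For a matrix $J$ with $n$ columns and $0\le k\le n$, put

$$\Gamma_k(J)=J\sum_{j=0}^k(-1)^j e_{k-j}(J^TJ)\,(J^TJ)^j. \tag{2.1}$$

The entries of $\Gamma_k(J)$ are polynomials in those of $J$.

**Lemma 2.1.** *Let $J^*$ have rank $k$, and select $k$ linearly independent rows. Then $\Gamma_k(J^*)=0$. Moreover, there is $C$ such that*

$$\|Jv\|\le C\|\Gamma_k(J)\|\,\|v\|$$

*whenever $J$ is near $J^*$ and the selected rows of $J$ annihilate $v$.*

**Proof.** Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $J^TJ$, with orthonormal eigenvectors $v_i$. Let $\lambda^{(i)}$ be this list with $\lambda_i$ deleted. The identity $e_j(\lambda)=e_j(\lambda^{(i)})+\lambda_ie_{j-1}(\lambda^{(i)})$ makes the sum in (2.1) telescope, giving

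$$\Gamma_k(J)v_i=e_k(\lambda^{(i)})\,Jv_i. \tag{2.2}$$

If $J$ has rank $k$, the first factor vanishes for $i\le k$ and the second for $i>k$. Hence $\Gamma_k(J^*)=0$.

The inequality is immediate for $k=0$, where $\Gamma_0(J)=J$, and for $k=n$, where $v=0$. Otherwise let $\varepsilon=\sqrt{\lambda_{k+1}}$, which tends to zero as $J\to J^*$. By (2.2), $\|\Gamma_k(J)\|\ge\lambda_1\cdots\lambda_k\,\varepsilon$. Thus $\varepsilon\le C\|\Gamma_k(J)\|$ near $J^*$.

Let $B$ consist of the selected rows of $J$. Its pseudoinverse $B^\dagger$ is bounded near $J^*$. For $z\in U=\operatorname{span}\{v_{k+1},\dots,v_n\}$ and $J$ close enough to $J^*$,

$$\|Jz\|\le\varepsilon\|z\|,\qquad \|B^\dagger Bz\|\le C\varepsilon\|z\|\le\tfrac12\|z\|.$$

The map $z\mapsto z-B^\dagger Bz$ is therefore injective from $U$ into $\ker B$. Both spaces have dimension $n-k$. So every $v\in\ker B$ has this form, with $\|z\|\le2\|v\|$, and $\|Jv\|\le C\varepsilon\|v\|$. $\diamond$

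For $k=0,\dots,m$, define $E^k:\mathbb R^n\to\mathbb R^m$ by

$$E^k_i(x)=g_i(x)\,e_k\big((g_j(x)^2)_{j\ne i}\big).$$

For a differentiable map $R$, a number $\theta\in\{0,1\}$, and $k\in\{0,\dots,n\}$, define

$$J_\theta R=\begin{pmatrix}\theta\nabla f^T\\ R'\end{pmatrix},\qquad T_{\theta,k}R=\big(R,\ \Gamma_k(J_\theta R)\big),$$

where the matrix entries are listed as additional components. Let $\mathcal F_1$ be the list $E^0,\dots,E^m$. Let $\mathcal F_{j+1}$ list all the maps $T_{\theta,k}R$ with $R\in\mathcal F_j$, keeping repetitions. **The maps $R_1,\dots,R_L$ in (1.4) and (1.5) are the members of $\mathcal F_p$.**

There are $L=(m+1)(2n+2)^{p-1}$ of them, each with $(m+1)(n+1)^{p-1}-1$ components. If $f,g$ are $C^p$, the members of $\mathcal F_j$ are $C^{p+1-j}$. Hence (1.4) and (1.5) have $C^1$ data.

The remaining definitions depend on $x^*$ and are used only in the analysis. Let $E=E^k$, where $k$ is the number of inactive constraints. Then

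$$E(x^*)=0,\qquad |g_i(x)|\le C\|E(x)\|\quad\text{for } i\in\mathcal A \text{ and } x \text{ near } x^*. \tag{2.3}$$

Indeed, if $i\notin\mathcal A$, only $k-1$ of the other values $g_j(x^*)$ are nonzero, so the factor $e_k$ vanishes at $x^*$. If $i\in\mathcal A$, then $g_i(x^*)=0$, and this factor is at least $\prod_{j\notin\mathcal A}g_j(x)^2$.

Write $T_\theta R$ for $T_{\theta,k}R$ with $k=\operatorname{rank}J_\theta R(x^*)$. By Lemma 2.1, $T_\theta R$ vanishes at $x^*$ whenever $R$ does. Finally, put

$$\mathcal Z=\{\alpha\mid R_\alpha(x^*)=0\},\qquad \rho(y)=\max_{\alpha\in\mathcal Z}\|R_\alpha(y)\|_\infty.$$

In the next lemma, curves are $C^1$, are defined for $t$ in a neighborhood of $0$, and equal $x^*$ at $t=0$.

**Lemma 2.2.** *Let $f$ and $R$ be $C^2$, with $R(x^*)=0$. Let $\theta\in\{0,1\}$, $H=(\theta(f-f^*),R)$, and $k=\operatorname{rank}H'(x^*)$. Let $h$ consist of $k$ components of $H$ with independent gradients at $x^*$. Suppose that a curve $\gamma$ satisfies $(T_\theta R)(\gamma(t))=o(|t|^r)$, where $r\ge1$.*

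*(i) If $h\circ\gamma=0$, then $H(\gamma(t))=o(|t|^{r+1})$.*

*(ii) If $\theta(f(\gamma(t))-f^*)=o(|t|^r)$, then there is a curve $\tilde\gamma$ with $\tilde\gamma'(0)=\gamma'(0)$ and $H(\tilde\gamma(t))=o(|t|^{r+1})$.*

**Proof.** In case (i), $h'(\gamma(t))\gamma'(t)=0$. Since $H'=J_\theta R$, Lemma 2.1 gives

$$\Big\|\frac d{dt}H(\gamma(t))\Big\|\le C\big\|\Gamma_k(H'(\gamma(t)))\big\|=o(|t|^r).$$

Integrating from $0$ proves (i).

For (ii), choose a linear map $A:\mathbb R^n\to\mathbb R^{n-k}$ such that $\Lambda(x)=(h(x),A(x-x^*))$ has an invertible Jacobian at $x^*$. Near $x^*$, the map $\pi(x)=\Lambda^{-1}(0,A(x-x^*))$ is $C^1$ and satisfies

$$h(\pi(x))=0,\qquad \|\pi(x)-x\|\le C\|h(x)\|. \tag{2.4}$$

Put $\tilde\gamma=\pi\circ\gamma$. The components of $R$ are among those of $T_\theta R$, so the hypotheses give $h(\gamma(t))=o(|t|^r)$. Hence $\tilde\gamma(t)-\gamma(t)=o(|t|^r)$, and the two curves have the same derivative at $0$. Since $T_\theta R$ is locally Lipschitz, $(T_\theta R)(\tilde\gamma(t))=o(|t|^r)$. Now apply (i) to $\tilde\gamma$. $\diamond$

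**Lemma 2.3.** *Under (A), $\|y-x^*\|\le C\rho(y)$ for all $y$ near $x^*$.*

**Proof.** For $\theta=0,1$, define $U^\theta_1=E$ and $U^\theta_{j+1}=T_\theta U^\theta_j$ for $j<p$. Both $U^0_p$ and $U^1_p$ belong to $\mathcal F_p$ and vanish at $x^*$. It suffices to show that their Jacobians at $x^*$ have no common null vector $u\ne0$. Suppose they do.

Take any $\theta\in\{0,1\}$ with $\theta\nabla f(x^*)^Tu=0$. Along the line $x^*+tu$, the map $(\theta(f-f^*),U^\theta_p)$ is $o(|t|)$. Apply Lemma 2.2(ii) successively with $R=U^\theta_{p-1},\dots,U^\theta_1$. These maps are $C^2$, and the conclusion of each application supplies the hypotheses of the next. Using (2.3), we obtain a curve $\gamma_\theta$ with $\gamma_\theta'(0)=u$ and

$$\theta\big(f(\gamma_\theta(t))-f^*\big)=o(|t|^p),\qquad g_i(\gamma_\theta(t))=o(|t|^p),\quad i\in\mathcal A. \tag{2.5}$$

The inactive constraints are negative along this curve for small $t$.

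The choice $\theta=0$ is always allowed. For this choice, (1.2) and (2.5) force $f(\gamma_0(t))>f^*$ for all small $t\ne0$, of either sign. Hence $\nabla f(x^*)^Tu=0$. The choice $\theta=1$ is then allowed too, and for it (2.5) contradicts (1.2). $\diamond$

For analytic data we use the Łojasiewicz inequality [5, Theorem 6.4] in the following form. If $\varphi,\psi$ are continuous subanalytic functions on a closed ball and $\varphi^{-1}(0)\subset\psi^{-1}(0)$, then $|\psi|^q\le C|\varphi|$ on the ball for some integer $q\ge1$.

**Lemma 2.4.** *Under (B), there are integers $p_0\ge2$ and $q\ge1$ such that, for each $p\ge p_0$,*

$$\operatorname{dist}(y,S)\le C\rho(y),\qquad \operatorname{dist}(x,S)^q\le CF(x)\qquad\text{for } x,y \text{ near } x^*. \tag{2.6}$$

**Proof.** The second estimate is the Łojasiewicz inequality for the subanalytic functions $F$ and $\operatorname{dist}(\cdot,S)$.

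For the first, set $U_1=E$. Given $U_j$, let $W_j$ be the row space of $U_j'(x^*)$. Put $\theta_j=1$ if $\nabla f(x^*)\in W_j$ and $\theta_j=0$ otherwise, and let $U_{j+1}=T_{\theta_j}U_j$. Then $U_j\in\mathcal F_j$ and $U_j(x^*)=0$.

The spaces $W_j$ are nested. Hence, for some $p_0\ge2$, we have $W_j=W$ and $\theta_j=\theta$ for all $j\ge p_0$. For these $j$, the Jacobian of $H_j=(\theta(f-f^*),U_j)$ at $x^*$ also has row space $W$. Choose components $h$ of $U_{p_0}$ whose gradients at $x^*$ form a basis of $W$. This same $h$ can be used in Lemma 2.2 for every $U_j$ with $j\ge p_0$. Near $x^*$, its zero set $\mathcal N$ is an analytic manifold whose tangent space at $x^*$ is $W^\perp$.

Let $\gamma$ be a curve in $\mathcal N$. Then $H_j(\gamma(t))=o(|t|)$ for every $j\ge p_0$. By Lemma 2.2(i) and induction on $r$,

$$H_j(\gamma(t))=o(|t|^r)\qquad\text{for all } j\ge p_0 \text{ and all integers } r\ge1.$$

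Take an analytic parametrization $\psi$ of $\mathcal N$ with $\psi(0)=x^*$, and apply this to the curves $t\mapsto\psi(tz)$. Every homogeneous Taylor term of $H_{p_0}\circ\psi$ vanishes. Thus $H_{p_0}=0$ on $\mathcal N$ near $x^*$.

In particular $E=0$ there, so these points are feasible by (2.3). The point $x^*$ therefore minimizes $f$ locally on $\mathcal N$, which gives $\nabla f(x^*)\in W$ and $\theta=1$. It follows that $f=f^*$ on $\mathcal N$ near $x^*$, so $\mathcal N\subset S$ near $x^*$.

By (2.4), $\operatorname{dist}(y,S)\le C\|h(y)\|$. For $p\ge p_0$, the components of $h$ are components of $U_p$, and hence $\|h(y)\|_\infty\le\rho(y)$. $\diamond$

Under (A), Lemma 2.3 and (1.2) show that (2.6) holds with $q=p$.

**Example.** Consider the classical cusp problem

$$\min x_1\quad\text{subject to } x_2-x_1^3\le0,\quad -x_2\le0,$$

whose solution $x^*=0$ has no multiplier. With $\delta=F(x)$ we have $x_1\le\delta$, $-x_1^3\le2\delta$, and $-\delta\le x_2\le\delta+\delta^3$. Thus (A) holds with $p=3$. At $x=(-t,-t^3/2)$ with $t>0$, we have $f=-t$ and $P=t^3/2$. So quadratic growth fails, and (1.3) is not exact for any $c$.

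Here $E=g$, and $\Gamma_1(J)=J\operatorname{adj}(J^TJ)$. The nonzero components added by $T_{0,1}$ are $-3x_1^2$ (twice) and $-9x_1^4$. A second application adds, among others, the component $-12x_1$. Therefore $\rho(x)\ge\max\{12|x_1|,|x_2|\}$, in agreement with Lemma 2.3.

## 3. The Growth Condition for the Lifted Problem

Write $w=(x,y,s)$, and write (1.4) as

$$\min_{w,\zeta}\ \hat f(w)+c\zeta\quad\text{subject to } \hat g(w)\le\zeta,\quad\zeta\ge0.$$

Let $\hat P(w)=\max\{0,\max_j\hat g_j(w)\}$. The penalty functions of (1.4) and (1.5) are

$$\Phi_c(w)=\hat f(w)+c\hat P(w),\qquad \Psi_c(x,s)=\Phi_c(x,x,s).$$

For a feasible point $x^*$, let $s^*_\alpha=1$ for $\alpha\in\mathcal Z$ and $s^*_\alpha=0$ otherwise. Put $w^*=(x^*,x^*,s^*)$ and $\hat f^*=\hat f(w^*)$. Then $\hat P(w^*)=0$.

We first show that optimality and growth pass from (1.4) back to (1.1).

**Lemma 3.1.** *Let $f,g$ be $C^p$, and let $c>0$.*

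*(i) If $(\bar x,\bar y,\bar s,0)$ is a local solution of (1.4), then $\bar x$ is a local solution of (1.1).*

*(ii) If $x^*$ is feasible and (1.4) has growth of order $p$ at $(w^*,0)$, then (1.2) holds.*

**Proof.** In (i), $\bar x$ is feasible and $f(\bar x)\le f(\bar y)$. Suppose there are feasible points $x^k\to\bar x$ with $f(x^k)<f(\bar x)$. Then $(x^k,\bar y,\bar s,0)$ is feasible for (1.4). It has a smaller objective value because $\chi$ is strictly increasing. This is a contradiction.

For (ii), the point $(x,x^*,s^*,F(x))$ is feasible for (1.4) and tends to $(w^*,0)$ as $x\to x^*$. Since $\chi$ is odd and $\chi(t)\le t_+$, its objective value minus $\hat f^*$ equals

$$\chi(f(x)-f^*)+cF(x)\le(1+c)F(x).$$

Growth of (1.4) thus gives $(1+c)F(x)\ge\bar\sigma\|x-x^*\|^p$ for some $\bar\sigma>0$. For $x\ne x^*$ we then have $F(x)>0$, so $F(x)$ equals the left side of (1.2). $\diamond$

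The next estimate holds for every $s$, not only for $s$ near $s^*$.

**Lemma 3.2.** *Suppose that $x^*$ is a local solution and (2.6) holds. There are $c_0>0$ and a neighborhood $\mathcal V$ of $x^*$ such that, for all $x,y\in\mathcal V$ and $s\in\mathbb R^L$,*

$$\Phi_{c_0}(w)-\hat f^*\ge\tfrac12\|s-s^*\|_1+\rho(y). \tag{3.1}$$

**Proof.** Put $\delta=\hat P(w)$. We estimate the three terms in

$$\hat f(w)-\hat f^*=\big(f(y)-f^*\big)-\chi\big(f(y)-f(x)\big)+\sum_\alpha(s^*_\alpha-s_\alpha).$$

Choose $\mathcal V$ so that (2.6) holds, $\rho\le1$, and $\|R_\alpha\|_\infty\ge b>0$ on $\mathcal V$ for all $\alpha\notin\mathcal Z$.

Since $f$ is locally Lipschitz and equals $f^*$ on $S$, (2.6) gives

$$|f(y)-f^*|\le C\rho(y). \tag{3.2}$$

If $f(x)<f^*$, then $F(x)=P(x)\le\delta$. Hence (2.6) also gives $(f^*-f(x))_+^q\le C\delta$. Because $\chi(t)\le Ct_+^q$ for all $t$,

$$\chi\big(f(y)-f(x)\big)\le C\big(|f(y)-f^*|+(f^*-f(x))_+\big)^q\le C(\rho(y)+\delta).$$

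For $\alpha\in\mathcal Z$, the inequality $s_\alpha-1\le\delta$ gives $1-s_\alpha\ge|1-s_\alpha|-2\delta$. For $\alpha\notin\mathcal Z$, we have $|s_\alpha|\le\delta/b$, so $-s_\alpha\ge|s_\alpha|-2\delta/b$. Altogether, for a constant $K$,

$$\hat f(w)-\hat f^*\ge\|s-s^*\|_1-K(\rho(y)+\delta). \tag{3.3}$$

Writing $R_\alpha=s_\alpha R_\alpha+(1-s_\alpha)R_\alpha$ for $\alpha\in\mathcal Z$, we find

$$\rho(y)\le\delta+\rho(y)\|s-s^*\|_1.$$

Shrink $\mathcal V$ so that $(K+1)\rho\le\frac12$ on it. Then

$$(K+1)\rho(y)\le(K+1)\delta+\tfrac12\|s-s^*\|_1.$$

Combining this with (3.3) proves (3.1) with $c_0=2K+1$. $\diamond$

We can now prove the main theorem.

**Theorem 3.3.** *Assume either (A), with $q=p$ and $S=\{x^*\}$, or (B), with $p\ge p_0$ and $q$ as in Lemma 2.4. There are $c^*,\kappa>0$ and a neighborhood $\mathcal V$ of $x^*$ such that the following hold for every $c\ge c^*$.*

*(i) The point $(w^*,0)$ is a local solution of (1.4), and $(x^*,s^*,0)$ is a local solution of (1.5). At these points both programs satisfy MFCQ and have nonempty bounded multiplier sets.*

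*(ii) Under (A), program (1.4) has growth of order $p$ at $(w^*,0)$. Program (1.5) has growth of order one at $(x^*,s^*,0)$, and hence quadratic growth with every parameter.*

*(iii) For all $x,y\in\mathcal V$ and all $s\in\mathbb R^L$,*

$$\Phi_c(x,y,s)-\hat f^*\ge\kappa\big(\operatorname{dist}(x,S)^q+\operatorname{dist}(y,S)+\|s-s^*\|\big), \tag{3.4}$$

$$\Psi_c(x,s)-\hat f^*\ge\kappa\big(\operatorname{dist}(x,S)+\|s-s^*\|\big). \tag{3.5}$$

**Proof.** In both cases (2.6) holds. Take $c_0$ and $\mathcal V$ from Lemma 3.2, and let $c^*=c_0+1$. For $c\ge c^*$,

$$\Phi_c(w)-\hat f^*\ge\tfrac12\|s-s^*\|_1+\rho(y)+\hat P(w).$$

Both $P(x)$ and $f(x)-f(y)$ are at most $\hat P(w)$. With (3.2), this gives $F(x)\le\hat P(w)+C\rho(y)$. The two estimates in (2.6) now yield (3.4), with $\kappa$ independent of $c$. Taking $y=x$ gives (3.5) and proves (iii).

At a feasible point $(w,\zeta)$ near $(w^*,0)$, we have $\hat f(w)+c\zeta\ge\Phi_c(w)\ge\hat f^*$. This proves local optimality for (1.4) and, on setting $y=x$, for (1.5). Increasing $\zeta$ alone strictly decreases every constraint function, so MFCQ holds. Multipliers therefore exist, and stationarity in $\zeta$ shows that their components sum to $c$. This proves (i).

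For (ii), take any $(w,\zeta)$ near $(w^*,0)$, feasible or not, and put

$$\tau=\max\big\{\hat f(w)+c\zeta-\hat f^*,\ \max_j\hat g_j(w)-\zeta,\ -\zeta\big\}.$$

Then $\hat P(w)\le\zeta+\tau$, so $\Phi_c(w)-\hat f^*\le(1+c)\tau$. By (3.4),

$$(1+c)\tau\ge\kappa\big(\|x-x^*\|^p+\|y-x^*\|+\|s-s^*\|\big). \tag{3.6}$$

In particular $\tau\ge0$. From (3.1) we also have

$$0\le\hat f(w)-\hat f^*+c_0(\zeta+\tau)\le(1+c_0)\tau-(c-c_0)\zeta.$$

Since $c-c_0\ge1$ and $-\zeta\le\tau$, it follows that $|\zeta|\le(1+c_0)\tau$. Together with (3.6), this gives growth of order $p$ for (1.4). Restricting both inequalities to $y=x$ gives growth of order one for (1.5). $\diamond$

Lemma 3.1 shows that the hypotheses on $x^*$ are also necessary for the conclusions about (1.4). For $C^p$ data, a feasible point $x^*$ has growth of order $p$ if and only if (1.4) has growth of order $p$ at $(w^*,0)$ for some $c>0$. For analytic data, $x^*$ is a local solution if and only if (1.4) is exact at $x^*$ for some $p$ and $c$.

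The reduced program uses derivatives of order $p-1$, and it can have local solutions that do not solve (1.1). Both features are unavoidable in the following sense.

**Proposition 3.4.** *Let $n=m=1$ and $p\ge2$. Let $D_r(x)$ list $g(x)$ and the derivatives of $f,g$ of orders $1,\dots,r$. Consider a penalty function*

$$\Psi(x,s)=f(x)+\Theta(s,D_r(x)),$$

*where $s$ is a finite-dimensional variable and $\Theta$ is locally Lipschitz.*

*(i) If $r\le p-2$, there is a problem satisfying (A) at $0$ for which no point $(0,\bar s)$ is a local minimizer of $\Psi$, whatever $\Theta$ is.*

*(ii) Let $p$ be even, $r=p-1$, and $g=-1$. If $\Psi$ has growth of order one at $(0,\bar s)$ for $f=x^p$, then it also does for $f=-x^p$, with the same $\Theta$.*

**Proof.** For (i), take $f=x$ and $g=(-x)^p$. Then $\max\{f,g\}\ge|x|^p$ near $0$, and $D_r(x)=D_r(0)+O(x^2)$. Hence $\Psi(x,\bar s)-\Psi(0,\bar s)=x+O(x^2)$, which is negative for small $x<0$.

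For (ii), use superscripts $\pm$ for the problems with $f=\pm x^p$. The entries of $D_r^-(x)$ and $D_r^+(-x)$ of order $p-1$ agree, and all other entries differ by $O(x^2)$. Thus $\Psi^-(x,s)=\Psi^+(-x,s)+O(x^2)$, uniformly for $s$ near $\bar s$. This error does not affect growth of order one. $\diamond$

The function $\Psi_c$ has the form in Proposition 3.4 with $r=p-1$, so its derivative order is the least possible in this class.

## 4. Algorithms for Problems without Multipliers

Suppose first that $f,g$ are $C^3$ and quadratic growth holds. For $p=2$ and $c\ge c^*$, program (1.4) then has $C^2$ data, MFCQ, and quadratic growth. These are the properties from which the convergence results of [1, Section 4] are derived. In particular, $(w^*,0)$ is an isolated stationary point of (1.4) by [2].

For the reduced program, assumption (A) suffices for superlinear convergence with convex subproblems. Write $v=(x,s)$, $\tilde f(v)=\hat f(x,x,s)$, and $\tilde g(v)=\hat g(x,x,s)$. Consider the following algorithm.

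1. Given $x^0$, minimize $\Psi_c(x^0,s)$ over $s$. This is a linear program. Let $s^0$ be a solution, and set $v^0=(x^0,s^0)$ and $k=0$.
2. Find $d^k$ by solving the convex quadratic program
$$\min_{d,\zeta}\ \nabla\tilde f(v^k)^Td+c\zeta+\tfrac12\|d\|^2\quad\text{subject to } \tilde g(v^k)+\tilde g'(v^k)d\le\zeta,\quad\zeta\ge0.$$
3. Set $v^{k+1}=v^k+d^k$, increase $k$, and return to step 2.

The next result follows from Theorem 3.3 by the standard argument for sharp minima; compare [8].

**Corollary 4.1.** *Assume (A), and fix $c\ge c^*$. If $x^0$ is close enough to $x^*$, the algorithm is well defined and $v^k\to v^*=(x^*,s^*)$ Q-superlinearly. The convergence is Q-quadratic if the $p$th derivatives of $f,g$ are locally Lipschitz.*

**Proof.** By (3.5), $\Psi_c(x^0,\cdot)$ is coercive, so $s^0$ exists. Moreover,

$$\kappa\|s^0-s^*\|\le\Psi_c(x^0,s^*)-\hat f^*=O(\|x^0-x^*\|).$$

Thus $v^0$ is close to $v^*$.

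Let $v$ be an iterate and put $\varepsilon=\|v-v^*\|$. Let $\ell(z)$ be the convex function obtained from $\Psi_c(z)$ by linearizing $\tilde f,\tilde g$ at $v$. The next iterate $v^+$ is the unique minimizer of $Q(z)=\ell(z)+\frac12\|z-v\|^2$.

If $\varepsilon=0$, then $\ell$ and $\Psi_c$ have the same directional derivatives at $v^*$, so $v^+=v^*$. Suppose $\varepsilon>0$. Since the data are $C^1$,

$$|\ell(z)-\Psi_c(z)|\le\varepsilon\,\omega(\varepsilon)\qquad\text{for } \|z-v^*\|\le\varepsilon,$$

where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. In the Lipschitz case, $\omega(\varepsilon)=O(\varepsilon)$. For these $z$, (3.5) gives

$$Q(z)-Q(v^*)\ge\kappa\|z-v^*\|-2\varepsilon\,\omega(\varepsilon)-\tfrac12\varepsilon^2.$$

Let $r=(2\omega(\varepsilon)+\varepsilon)\varepsilon/\kappa$, which is at most $\varepsilon/2$ for small $\varepsilon$. Then $Q>Q(v^*)$ on the sphere of radius $r$ about $v^*$. Convexity gives $\|v^+-v^*\|\le r$, and both claims follow by induction. $\diamond$

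For $p=2$, this algorithm uses second derivatives of $f,g$, as does the superlinear method of [1, 3]. Its subproblems are convex quadratic programs, whereas that method solves possibly nonconvex quadratically constrained ones.

## 5. Conclusions

An exact elastic reformulation satisfying MFCQ does not require a Lagrange multiplier for the original problem. For $C^p$ data, growth of order $p$ suffices. For analytic data, local optimality suffices once $p$ is large enough. Under the growth assumption, the lifted program preserves the order of growth in both directions, and the reduced program improves it to order one.

These programs are much larger than (1.3), and for $C^p$ data their constraints are in general only $C^1$. For $p>2$ we obtain quadratic growth only for the reduced program, which may have extraneous local solutions. The results are local, and we have not tested their numerical efficiency. We give no rule for choosing $c$ or, in the analytic case, $p$. Finding such rules and reducing the number of added constraints remain open.
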